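# STATIC HEDGING OF BARRIER OPTIONS ON THE WHOLE FELLER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust static hedges of an up-and-out call are usually computed for a bounded box of Heston parameters. We ask what remains if every bound is dropped except Feller's condition. We show that Heston log-returns are then log-concave, and we construct one explicit payoff which super-replicates the barrier option for all these parameters. For zero cost of carry this strictly improves the model-free bound of Brown, Hobson and Rogers. If the mean reversion coefficient may have either sign, we also solve the robust problem exactly for the following portfolios. All calls expire with the barrier option. They are struck at its strike, at its barrier, or at or above the largest forward price on the barrier. No bond is held if the carry is positive. The six-dimensional family of constraints then reduces to a one-parameter family of power laws, and our payoff is optimal whichever model in the cone produces today's prices. Without Feller's condition only model-free hedges survive. For the down-and-out put the corresponding exact results hold with positive mean reversion alone.

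**Key Words.** *Static Hedging, Barrier Options, Robust Optimization, Heston Model, Log-Concavity.*

**AMS subject classification.** *91G20, 90C34, 60E15*

## 1. Introduction

A bank which has sold an up-and-out call can cover it by buying standard calls and unwinding them when the barrier is reached. The proceeds of this unwinding depend on a future volatility smile. Every static hedge therefore rests on an assumption about that smile, and its cost reflects the strength of the assumption.

Two extreme cases are well understood. Let $K$ be the strike and $D$ the barrier, and suppose that the cost of carry is zero. Carr, Ellis and Gupta [4] assume a symmetric smile and obtain an exact hedge which is short $2(D-K)$ digital calls at the barrier. As Carr and Lee [5] explain, this covers uncorrelated stochastic volatility, but correlation destroys the symmetry. Brown, Hobson and Rogers [3] make no assumption on the smile. Their super-hedge is short only $D-K$ digitals and is accordingly more expensive.

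Several approaches lie in between. Carr and Nadtochiy [6] and Bayraktar and Nadtochiy [2] construct reflected payoffs for a given diffusion or Lévy model. Nadtochiy and Obłój [17] turn bounds on the future implied skew into super-hedges by comparison with an extremal model. Maruhn and Sachs [16] require super-replication for all Heston parameters in a compact set and solve the resulting semi-infinite program numerically; see also [14, 15]. These methods all need a model or numerical bounds as input.

Table 4.7 of [16] shows that the robust cost grows slowly as the parameter box is widened. One restriction is kept throughout, namely the cone constraint $\kappa\theta\ge\xi^2/2$, which is imposed only to keep the variance positive. This suggests a question which, to our knowledge, has not been studied. *If the box exhausts the whole cone, does the robust hedge become the model-free one?*

It does not, and the cone constraint is the reason. Feller's condition makes the log-return log-concave, and this alone supports a reflection principle. The reflected payoff solves a Volterra equation containing no Heston parameter. For zero carry it is short
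$$\frac{e}{e-1}\,(D-K)\approx1.582\,(D-K)$$
digitals, and it leads to hedges strictly cheaper than the bound of [3].

We also prove that this payoff is optimal, that the constraints on the barrier reduce to a single family in closed form, and that the advantage over model-free hedging vanishes if Feller's condition is removed. These three statements have two restrictions. First, they concern portfolios of a single maturity with the strikes and bond position of Assumption 2.2. Second, they admit mean reversion of either sign, whereas [16] takes it positive. With positive mean reversion alone our hedge remains valid, but we prove its optimality only for the mirror-image contract, the down-and-out put.

Log-concavity follows quickly from the factorization of the Heston transform due to del Baño Rollin, Ferreiro-Castilla and Utzet [7]. A related log-concavity property under Feller's condition is used for the uncorrelated model in [19]. Our main tool is a comparison theorem for log-concave laws in the tradition of Grünbaum's inequality [11]. The localization method [10] would reduce such a comparison to power laws truncated at both ends. We need untruncated lower tails, because these are the laws which Heston's model attains in the limit.

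Section 2 states the problem and reduces its constraints. Section 3 constructs the optimal payoff and compares it with model-free hedges. Section 4 gives an example with three instruments.

**Notation.** We write $x^+=\max\{x,0\}$. Probabilities $Q$ and expectations $E$ are risk-neutral. The variable $G_A$ is gamma distributed with shape $A$ and scale one. By $\mathcal L$ we denote the class of positive random variables $Z$ such that $EZ\le1$ and $\log Z$ has a log-concave density.

## 2. Static Super-Replication on the Feller Cone

After describing the robust problem, we study the return distributions which can occur on the barrier and identify the worst of them.

### 2.1. Description of the Problem

**Assumption 2.1.** *The stock price and its variance satisfy*
$$dS_t=(r-\delta)S_t\,dt+\sqrt{Y_t}\,S_t\,dW^1_t,\qquad dY_t=(a-\kappa Y_t)\,dt+\xi\sqrt{Y_t}\,dW^2_t,$$
*where $W^1,W^2$ have correlation $\rho$. The interest rate $r$ and the dividend yield $\delta$ are fixed. The parameter $p=(\kappa,a,\xi,\rho)$ lies in*
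$$P_{\rm all}=\mathbb R\times(0,\infty)\times(0,\infty)\times(-1,1).$$
*Today's prices are generated by a parameter $p_0$ in the Feller cone*
$$P_F=\{p\in P_{\rm all}:a\ge\xi^2/2\}.$$

In the usual notation $a=\kappa\theta$. For $h\ge0$ and initial variance $y\ge0$ put
$$X(h,y,p)=-\tfrac12\int_0^hY_t\,dt+\int_0^h\sqrt{Y_t}\,dW^1_t .$$
The supermartingale property gives $Ee^{X}\le1$.

The up-and-out call has maturity $T$, barrier $D>S_0$ and strike $0<K<D$. If the barrier is hit at time $t$, the forward price is $F_t=De^{(r-\delta)(T-t)}$. Its largest value is
$$L=De^{(r-\delta)^+T}.$$
We choose the currency unit so that $L=1$. Thus $D=1$ if $r\le\delta$, and $D<1$ otherwise.

**Assumption 2.2.** *A portfolio consists of a bond and finitely many calls of maturity $T$, with payoff*
$$\varphi(s)=\alpha_0+\sum_{i=1}^n\alpha_i(s-K_i)^+,\qquad K_i\in\{K,D\}\cup[L,\infty).$$
*If $r>\delta$, then $\alpha_0=0$.*

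As in the example of [16], the only strike below the barrier is $K$. For these portfolios problem (3.1) of [16] takes the following form.

**Definition 2.3.** *A portfolio $\varphi$ is "feasible for $P\subset P_{\rm all}$" if*
$$E\varphi\big(F_te^{X(T-t,y,p)}\big)\ge0\qquad\forall\,(t,y,p)\in[0,T]\times[0,\infty)\times P,\tag{2.1}$$
$$\varphi(s)\ge(s-K)^+\qquad\forall\,s\in[0,D].\tag{2.2}$$
*The "robust price" $V(P)$ is the infimum of $e^{-rT}E\varphi(S_T)$, computed under $p_0$, over all such portfolios and all choices of strikes.*

For $t=T$, condition (2.1) follows from (2.2).

The problem for $P_F$ is the limit of problems with bounded uncertainty. Indeed, fix the strikes, impose box constraints on the positions, and let compact sets of pairs $(y,p)$ increase to $[0,\infty)\times P_F$. The feasible sets are compact and nested. Hence the minimal costs increase to the minimal cost for $P_F$ with the same strikes and box constraints.

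The shape of a feasible payoff below $L$ will be important. Define
$$g(s)=(s-K)^+\quad(0\le s\le D),\qquad g(s)=(D-K)\frac{1-s}{1-D}\quad(D<s\le1).$$
The second piece is absent if $r\le\delta$. Let $\mathcal G$ be the convex cone of functions $\psi$ for which $\psi(s)/(1-s)$ is non-negative and non-decreasing on $(0,1)$. Values outside $(0,1)$ play no role in this definition.

**Lemma 2.4.** *We have $g\in\mathcal G$. If a portfolio satisfies (2.2) and $\varphi(1)\ge0$, then $\varphi-g\in\mathcal G$, and hence $\varphi\in\mathcal G$.*

*Proof.* The ratio $g(s)/(1-s)$ is non-decreasing on $(0,D)$ and constant on $[D,1)$.

If $r\le\delta$, then $\varphi-g$ is non-negative on $[0,1]$, constant on $[0,K]$ and affine on $[K,1]$. It is therefore a non-negative combination of $\min\{1-K,1-s\}$ and $(s-K)^+$.

If $r>\delta$, then $\varphi-g$ vanishes on $[0,K]$, is affine on $[K,D]$ and on $[D,1]$, and is non-negative at $D$ and at $1$. It is therefore a non-negative combination of $g$ and $(s-D)^+$.

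All four functions belong to $\mathcal G$. □

### 2.2. Return Distributions on the Barrier

For $\kappa>0$, the product representation in the next proof is due to [7, Section 5], where its link with the second Wiener chaos is also observed. We use that link to cover all real $\kappa$.

**Theorem 2.5.** *If $p\in P_F$, $h>0$ and $y\ge0$, then $X=X(h,y,p)$ has a log-concave density.*

*Proof.* By the affine transform formula [8, 12],
$$Ee^{uX}=\exp\big(a\Phi(u)+y\Psi(u)\big),\qquad u\in i\mathbb R.$$
Here $\Phi$ and $\Psi$ are continuous, vanish at zero, and do not depend on $a$ or $y$. We identify them from the case $a=\xi^2/4$.

Let $\tilde W^1,\tilde W^2$ be Brownian motions with correlation $\rho$, and let
$$dU_t=-\tfrac\kappa2U_t\,dt+\tfrac\xi2\,d\tilde W^2_t,\qquad U_0=\sqrt y.$$
Then $Y=U^2$ and $dW^i=\operatorname{sgn}(U)\,d\tilde W^i$ realize the model with $a=\xi^2/4$. Since $U_t$ is $\sqrt y\,e^{-\kappa t/2}$ plus a Wiener integral,
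$$X=-\tfrac12\int_0^hU_t^2\,dt+\int_0^hU_t\,d\tilde W_t^1=c_0+c_1y+\sqrt y\,I_1+I_2 .$$
The constants $c_0,c_1$ and the elements $I_1,I_2$ of the first and second Wiener chaos do not depend on $y$.

By the spectral representation of the second chaos [13, Chapter 6], there are independent standard normal variables $N_k$ and square-summable real coefficients, with $\lambda_k\ne0$, such that
$$I_2=\tfrac12\sum_{k\ge1}\lambda_k(N_k^2-1),\qquad I_1=\sum_{k\ge0}\beta_kN_k .$$
Put $\ell(z)=-\log(1-z)-z$. Gaussian integration gives
$$\tfrac{\xi^2}4\Phi(u)=c_0u+\tfrac12\sum_{k\ge1}\ell(\lambda_ku),\qquad
\Psi(u)=c_1u+\tfrac12\beta_0^2u^2+\sum_{k\ge1}\frac{\beta_k^2u^2}{2(1-\lambda_ku)}.$$

Now let $a$ be arbitrary, and set $A=2a/\xi^2$ and $\omega_k=y\beta_k^2/(2\lambda_k^2)$. Take variables $M_k$, independent of each other and of $N_0$, with densities
$$z^{A-1}e^{-z-\omega_k}\sum_{j\ge0}\frac{(\omega_kz)^j}{j!\,\Gamma(A+j)},\qquad z>0.\tag{2.3}$$
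The cumulant function of $M_k-EM_k$ is $A\ell(z)+\omega_kz^2/(1-z)$. Comparing transforms shows that $X$ has the law of the $L^2$-convergent series
$$2Ac_0+c_1y+\sqrt y\,\beta_0N_0+\sum_{k\ge1}\lambda_k(M_k-EM_k).$$

Feller's condition says that $A\ge1$. In this case the non-central gamma density (2.3) is log-concave, as is known from [9]. Indeed, the series in (2.3) equals
$$\Gamma(A)^{-1}\prod_n\big(1+4\omega_kz/j_n^2\big),$$
where the $j_n$ are the positive zeros of the Bessel function $J_{A-1}$. So every factor in (2.3) is log-concave.

Log-concavity is preserved by affine maps, by convolution, and by weak convergence to a non-degenerate law [18]. Finally, $X$ is non-degenerate, because given $W^2$ it is normal with variance $(1-\rho^2)\int_0^hY_t\,dt>0$. □

Consequently $F_te^{X(T-t,y,p)}\in\mathcal L$ for $t<T$ and $p\in P_F$. Likewise $S_T\in\mathcal L$ under $p_0$. The last sentence of the proof also shows that $Q(S_T>1)>0$.

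We now introduce the candidates for the worst case. For $b>1$ we always write $\gamma=1/(b-1)$, and we let $Z_b$ have the power density
$$q_b(s)=\gamma b^{-\gamma}s^{\gamma-1}1_{\{0<s\le b\}}.$$
This is the case $A=1$ of the variables
$$Z_{A,b}=b^Ae^{-(b-1)G_A},\qquad A>0,$$
all of which have mean one.

**Lemma 2.6.** *Let $A>0$. Suppose that $P$ contains all parameters with $a=A\xi^2/2$, $\kappa=-\xi/2$ and $-1<\rho<-1/2$. If $\varphi$ is feasible for $P$, then $E\varphi(Z_{A,b})\ge0$ for all $b>1$.*

*Proof.* Fix $t<T$. Put $h=T-t$, $y=0$ and $\xi=2h^{-1}\log b$, and take $a,\kappa$ as in the statement. The process $Y$ does not depend on $\rho$. Hence, as $\rho\downarrow-1$, the return $X$ converges in law to
$$-\tfrac12\int_0^hY_v\,dv-\int_0^h\sqrt{Y_v}\,dW_v^2
=\frac{ah-Y_h}{\xi}-\Big(\frac12+\frac\kappa\xi\Big)\int_0^hY_v\,dv=\frac{ah-Y_h}\xi .$$
We have $ah/\xi=A\log b$. Since $Y$ starts at zero, $Y_h$ is gamma distributed with shape $A$ and scale
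$$\xi^2(1-e^{-\kappa h})/(2\kappa)=\xi(b-1).$$
Thus $e^X$ converges in law to $Z_{A,b}$.

As $Ee^X\le1=EZ_{A,b}$, Fatou's lemma shows that the means converge too. The payoff $\varphi$ is a linear function plus a bounded continuous one, so (2.1) yields $E\varphi(F_tZ_{A,b})\ge0$. If $r\ge\delta$, take $t=0$, where $F_t=1$. Otherwise let $t\uparrow T$ and use that $\varphi$ is Lipschitz. □

### 2.3. One-Dimensional Equivalence

The next theorem is the central step. Its proof fills the part of a log-concave law above the level one with power laws, working from the top down. It then shows that the remainder below that level has the right sign.

**Theorem 2.7.** *Let $\psi:(0,\infty)\to\mathbb R$ be measurable with $|\psi(s)|\le C(1+s)$, and let $\psi\in\mathcal G$. If $E\psi(Z_b)\ge0$ for all $b>1$, then $E\psi(Z)\ge0$ for all $Z\in\mathcal L$.*

*Proof.* Let $\pi$ be the density of $Z$, chosen so that $x\mapsto\pi(e^x)$ is log-concave. If $Z\le1$ almost surely, there is nothing to prove. Otherwise $EZ\le1$ implies that $\{\pi>0\}$ is an interval with endpoints $\underline s<1<\bar s\le\infty$. The density is continuous in the interior of this interval.

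Choose a grid $\bar s>b_1>\dots>b_m>b_{m+1}=1$. Set $R_0=0$ and
$$R_j=R_{j-1}+w_jq_{b_j},\qquad j=1,\dots,m,$$
where $w_j$ is determined by $R_j(b_j)=\pi(b_j)$.

*Step 1: For every $j$, we have $w_j\ge0$ and $R_j\le\pi$ on $[1,\infty)$.*

Assume this for the preceding indices. Then $R_{j-1}(b_j)\le\pi(b_j)$, so $w_j\ge0$. Note that $w_1>0$. On $(b_j,\infty)$ we have $R_j=R_{j-1}\le\pi$.

For $x\le\log b_j$, the function $R_j(e^x)$ is a positive combination of exponentials and hence log-convex. So $\eta=\pi/R_j$ is log-concave as a function of $\log s$. In particular it is quasi-concave on $(0,b_j]$, and $\eta(b_j)=1$.

Suppose that $c=\eta(1)<1$. Quasi-concavity gives $\eta\le c$ on $(0,1]$ and $\eta\ge c$ on $[1,b_j]$. Therefore
$$(s-1)\big(\pi(s)-cR_j(s)\big)\ge0\qquad\text{for all }s>0,$$
with strict inequality on $(b_j,\bar s)$. But every $q_b$ has mean one, so this function has integral $EZ-1\le0$. The contradiction shows that $\eta(1)\ge1$. Hence $\eta\ge1$ on $[1,b_j]$, which completes the induction.

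*Step 2: With $R=R_m$, we have $\int_0^1\psi\,(\pi-R)\,ds\ge0$.*

The subset of $(0,b_m]$ on which $\pi/R\ge1$ is an interval containing $1$. So there is $s_*\in[0,1]$ with $\pi\le R$ on $(0,s_*)$ and $\pi\ge R$ on $(s_*,1)$. Moreover,
$$\int_0^1(1-s)(\pi-R)\,ds=1-EZ+\int_1^\infty(s-1)(\pi-R)\,ds>0,\tag{2.4}$$
by Step 1 and because $R=0<\pi$ on $(b_1,\bar s)$. In particular $s_*<1$.

Put $c_*=\psi(s_*)/(1-s_*)\ge0$ if $s_*>0$, and $c_*=0$ otherwise. Since $\psi\in\mathcal G$,
$$\big(\psi(s)-c_*(1-s)\big)\big(\pi(s)-R(s)\big)\ge0\qquad\text{on }(0,1).$$
Integration and (2.4) prove the claim.

*Step 3: Refinement of the grid.*

By hypothesis $\int_0^\infty\psi R\,ds=\sum_jw_jE\psi(Z_{b_j})\ge0$. Together with Step 2 this gives
$$E\psi(Z)\ge\int_1^\infty\psi\,(\pi-R)\,ds.\tag{2.5}$$
For $s\in(b_{j+1},b_j]$ we have $R(s)=R_j(s)$, and all the exponents occurring in $R_j$ are at most $1/(s-1)$. Hence
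$$\pi(s)\ge R(s)\ge(s/b_j)^{1/(s-1)}\,\pi(b_j).$$
Let the mesh tend to zero and $b_1\uparrow\bar s$. Then $R\to\pi$ almost everywhere on $(1,\infty)$. The integrand in (2.5) is dominated by $C(1+s)\pi(s)$, so the right-hand side tends to zero. □

**Theorem 2.8.** *Under Assumptions 2.1 and 2.2, a portfolio is feasible for $P_F$ if and only if it satisfies (2.2) and*
$$\alpha_0+\sum_{i:\,K_i<b}\alpha_i\Big(1-K_i+\frac{K_i}{\gamma+1}\Big(\frac{K_i}b\Big)^{\gamma}\Big)\ge0\qquad\forall\,b>1,\quad\gamma=\frac1{b-1}.\tag{2.6}$$
*In this case $E\varphi(Z)\ge0$ for every $Z\in\mathcal L$.*

*Proof.* For $k<b$, put-call parity gives $E(Z_b-k)^+=1-k+\int_0^k(s/b)^\gamma ds$. Thus (2.6) says that $E\varphi(Z_b)\ge0$. It is necessary by Lemma 2.6 with $A=1$.

Conversely, assume (2.2) and (2.6). Letting $b\downarrow1$ gives $\varphi(1)\ge0$, so $\varphi\in\mathcal G$ by Lemma 2.4. Theorem 2.7 yields $E\varphi(Z)\ge0$ on $\mathcal L$. By Theorem 2.5 this includes all the constraints (2.1) with $t<T$. □

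A trader therefore need not search over hitting times, variances and four model parameters. One elementary function of $b$ decides feasibility. The decisive scenarios have zero variance at the hit, correlation tending to $-1$, and equality in Feller's condition.

A portfolio which passes this test is also safe in every other model with log-concave returns. Examples are time-dependent volatility models and sums of independent Heston factors which each satisfy Feller's condition.

## 3. The Optimal Hedging Strategy

Theorem 2.8 suggests looking for a payoff which makes all the constraints (2.6) active. We construct it and prove its optimality. We then examine the roles of Feller's condition and of the sign of $\kappa$.

### 3.1. Construction of the Optimal Payoff

For $b>1$ and bounded continuous functions $v$ on $(1,\infty)$, define
$$f_1(b)=\gamma^2b^{1-\gamma}\int_0^1g(s)s^{\gamma-1}\log s\,ds,\qquad
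(\mathcal Tv)(b)=\gamma^2b^{1-\gamma}\int_1^bv(s)s^{\gamma-1}\log s\,ds .$$
The payoff we are looking for is
$$f=g\quad\text{on }[0,1],\qquad f=\sum_{n\ge0}\mathcal T^nf_1\quad\text{on }(1,\infty).\tag{3.1}$$

**Lemma 3.1.** *The operator $\mathcal T$ is positive and has norm at most $1/2$ in the supremum norm. On $(1,\infty)$ the function $f$ is bounded, continuous and strictly negative, with $f(1+)=-g(1)/(e-1)$. Furthermore,*
$$Ef(Z_b)=0\qquad\forall\,b>1.$$

*Proof.* Positivity is clear. Since $s^\gamma\le b^\gamma$ on $(1,b)$ and $\log b\le(b-1)/\sqrt b$,
$$(\mathcal T1)(b)\le\gamma^2b\int_1^b\frac{\log s}s\,ds=\frac{b\log^2b}{2(b-1)^2}\le\frac12 .$$
The function $f_1$ is continuous and strictly negative. From $g(s)\le s$ we get $|f_1(b)|\le b^{-1-\gamma}\le1$. Hence the series (3.1) converges uniformly to a bounded, continuous and strictly negative function.

Put $J(b)=\int_0^bf(s)s^{\gamma-1}ds$. As $d\gamma/db=-\gamma^2$, the equation $f=f_1+\mathcal Tf$ gives
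$$J'(b)=f(b)b^{\gamma-1}-\gamma^2\int_0^bf(s)s^{\gamma-1}\log s\,ds=0 .$$
Also $|J(b)|\le\|f\|_\infty b^\gamma/\gamma\le e\|f\|_\infty(b-1)$, which tends to zero as $b\downarrow1$. Thus $J=0$, that is, $Ef(Z_b)=0$.

For the limit at $1$, write
$$f_1(b)=bE\big[g(Z_b)\,\gamma\log Z_b;\ Z_b<1\big],\qquad(\mathcal Tv)(b)=bE\big[v(Z_b)\,\gamma\log Z_b;\ Z_b>1\big].$$
As $b\downarrow1$, we have $Z_b\to1$ and $\gamma\log Z_b=\gamma\log b-G_1\to1-G_1$ in $L^1$. The positive and negative parts of $1-G_1$ both have mean $1/e$. Hence $f_1(1+)=-g(1)/e$, and $(\mathcal Tv)(1+)=v(1+)/e$ whenever $v(1+)$ exists. Summing the geometric series gives $f(1+)$. □

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2 the following statements hold.*

*i) $Ef(Z)\ge0$ for all $Z\in\mathcal L$. In particular, $f$ satisfies (2.1) and (2.2) with $P=P_F$.*

*ii) If $\varphi$ is feasible for $P_F$, then $E\varphi(Z)\ge Ef(Z)$ for all $Z\in\mathcal L$.*

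*iii) There are portfolios $\varphi_n$, feasible for $P_F$, such that $E\varphi_n(Z)\to Ef(Z)$ for all $Z\in\mathcal L$.*

*Consequently, for all $p_0\in P_F$, $Y_0\ge0$ and $S_0<D$,*
$$V(P_F)=e^{-rT}Ef(S_T).$$

*Proof.* Part i) is Theorem 2.7 applied to $\psi=f$. Its hypotheses hold by Lemmas 2.4 and 3.1.

For ii), Lemmas 2.6 and 3.1 give $E(\varphi-f)(Z_b)=E\varphi(Z_b)\ge0$. Letting $b\downarrow1$ shows that $\varphi(1)\ge0$. On $(0,1)$ the difference $\varphi-f$ equals $\varphi-g$, so it lies in $\mathcal G$ by Lemma 2.4. Now apply Theorem 2.7 to $\psi=\varphi-f$.

For iii), let $n\ge3$. Put $\varphi_n=g$ on $[0,1]$, and let $\varphi_n$ run linearly from $g(1)$ to $0$ on $[1,1+1/n]$. Since $f$ is continuous and negative on $(1,\infty)$, we can extend $\varphi_n$ continuously, with finitely many linear pieces, so that

- $f\le\varphi_n\le0$ on $[1+1/n,\infty)$,
- $\varphi_n\le f+1/n$ on $[1+2/n,n]$,
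- $\varphi_n=0$ on $[n+1,\infty)$.

Then $\varphi_n$ satisfies Assumption 2.2. It is feasible because $\varphi_n\ge f$. The sequence is uniformly bounded and converges pointwise to $f$, which proves iii).

The formula for $V(P_F)$ follows by taking $Z=S_T$. □

Usually the solution of a linear program depends on its objective. Here one payoff is optimal for all initial smiles in the cone, so calibration affects the price of the hedge but not its composition. The payoff is also easy to approximate safely. All terms in (3.1) are negative, so every partial sum is itself a super-hedge, and the partial sums converge geometrically.

### 3.2. Comparison with Model-Free Hedging

The negative part of $f$ is exactly what Feller's condition saves.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, a portfolio which is feasible for $P_{\rm all}$ satisfies $E\varphi(Z)\ge0$ for every random variable $Z\ge0$ with $EZ\le1$. Moreover,*
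$$V(P_{\rm all})=e^{-rT}E[g(S_T);\,S_T\le1],$$
$$V(P_{\rm all})-V(P_F)=e^{-rT}E\big[|f(S_T)|;\,S_T>1\big]>0 .$$

*Proof.* Fix $s>1$, put $b=s^{1/A}$ and let $A\downarrow0$. For every $x>0$,
$$Q\big((b-1)G_A\le x\big)=\frac{1+o(1)}{\Gamma(A+1)}\Big(\frac x{b-1}\Big)^A\longrightarrow\frac1s .$$
So $Z_{A,b}$ converges in law to a variable which equals $s$ with probability $1/s$ and $0$ otherwise. All these variables have mean one. Lemma 2.6 therefore yields
$$(1-1/s)\alpha_0+\varphi(s)/s\ge0,$$
that is, $\varphi(s)\ge\alpha_0(1-s)$ for $s>1$.

In particular $\varphi(1)\ge0$. By Lemma 2.4 the ratio $(\varphi-g)(s)/(1-s)$ is non-decreasing on $(0,1)$, and it starts at $\alpha_0\ge0$. Altogether,
$$\varphi(s)\ge g(s)1_{\{s\le1\}}+\alpha_0(1-s)\qquad\forall\,s\ge0 .$$
Taking expectations proves the first assertion and the lower bound for $V(P_{\rm all})$.

For the upper bound, take the non-negative portfolios which equal $g$ on $[0,1]$, run linearly to zero on $[1,1+1/n]$, and vanish afterwards. The last formula follows from Theorem 3.2 and $Q(S_T>1)>0$. □

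Model-free hedges may use strikes which Assumption 2.2 excludes. Even then they can be improved.

Let $r=\delta$, so that $D=1$. Testing with two-point laws shows that a payoff with non-negative value under all laws of mean one dominates a line $c(1-s)$. If it also satisfies (2.2), we may take $c\ge0$. It then dominates
$$\chi_c(s)=c(1-s)+(1+c)(s-K_c)^+1_{\{s\le1\}},\qquad K_c=\frac{K+c}{1+c}.$$
These are the hedges of Brown, Hobson and Rogers [3]. Their bound is the lowest price of a payoff $\chi_c$ with $c\ge0$.

**Corollary 3.4.** *Let $r=\delta$ and $p_0\in P_F$. There is a finite portfolio of the bond, the stock and calls of maturity $T$ which satisfies (2.1) and (2.2) for $P_F$ and costs strictly less than the Brown–Hobson–Rogers bound.*

*Proof.* The function $c\mapsto E\chi_c(S_T)$ is continuous and at least $c(1-S_0)$. So it has a minimizer $c\ge0$. Let $\tilde f$ be the payoff (3.1) for the strike $K_c$, and consider
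$$c(1-s)+(1+c)\tilde f(s).$$
This payoff equals $\chi_c$ on $[0,1]$ and is strictly smaller on $(1,\infty)$, so it is strictly cheaper. It has non-negative expectation on $\mathcal L$ by Theorem 3.2 i). It remains to approximate $\tilde f$ as in Theorem 3.2 iii). □

### 3.3. Positive Mean Reversion

Every hedge constructed above is valid on the smaller set $P_F\cap\{\kappa>0\}$ considered in [16]. Negative values of $\kappa$ are needed only in Lemma 2.6, which supplies the necessary conditions and lower bounds. For the mirror-image contract they are not needed at all.

Consider a down-and-out put with strike $K'$ and barrier $0<D'<\min\{K',S_0\}$. A payoff $\chi$ is feasible for it if $\chi(s)\ge(K'-s)^+$ for $s\ge D'$, and if (2.1) holds for $\chi$ with $D'$ in place of $D$. Put
$$\varphi(s)=s\,\chi(1/s)/K',\qquad K=1/K',\qquad D=1/D',\tag{3.2}$$
and interchange $r$ and $\delta$. This transformation turns puts into calls and the stock into the bond.

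**Corollary 3.5.** *Consider the portfolios of stock and puts whose transforms (3.2) satisfy Assumption 2.2. Under this transformation, Theorems 2.8, 3.2 and 3.3 hold for the down-and-out put with the uncertainty sets $P_F\cap\{\kappa>0\}$ and $P_{\rm all}\cap\{\kappa>0\}$.*

*Proof.* In Heston's model $e^X$ is a true martingale [1]. By Girsanov's theorem, under $e^X\,dQ$ the variable $-X$ is a Heston return with parameter
$$p^*=(\kappa-\rho\xi,\ a,\ \xi,\ -\rho).$$
Hence
$$E\chi\big(Fe^{X(h,y,p)}\big)=K'F\,E\varphi\big(F^{-1}e^{X(h,y,p^*)}\big).$$
So the put problem for $P$ is the call problem for $P^*=\{p^*:p\in P\}$, with the objective multiplied by $K'S_0$.

The map $p\mapsto p^*$ preserves $2a/\xi^2$. The parameters required in Lemma 2.6 are the images of those with $\rho>1/2$ and $\kappa=(\rho-\tfrac12)\xi>0$. The proofs of the three theorems therefore apply to $P^*$ without change. □

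For the up-and-out call with $\kappa>0$ we do not determine the exact robust price. However, the constant $e/(e-1)$ is sharp there as well.

To see this, let $r=\delta$, $y=0$, $a=\xi^2/2$ and $\kappa=\xi/2$, and put $\varepsilon=\xi h/2$. As in Lemma 2.6, the limit of $X$ for $\rho\downarrow-1$ is
$$\varepsilon-(1-e^{-\varepsilon})G_1-\int_0^hY_v\,dv .$$
The integral has mean at most $\varepsilon^2$. Thus $X/\varepsilon\to1-G_1$ in law along a suitable sequence of parameters with $\varepsilon\to0$. A bounded payoff which satisfies (2.1) and has one-sided limits at $D$ must therefore obey
$$\varphi(D+)\ge-\varphi(D-)/(e-1).$$
By Lemma 3.1, $f$ attains equality.

## 4. An Example with Three Instruments

A useful part of the saving can be obtained with two calls and one digital.

**Theorem 4.1.** *Let $H=L+(L-K)/(e-1)$. The payoff*
$$\psi(s)=(s-K)^+-\frac e{e-1}(L-K)\,1_{\{s>L\}}-(s-H)^+\tag{4.1}$$
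*satisfies (2.1) and (2.2) for $P=P_F$.*

*Proof.* Recall that $L=1$. Condition (2.2) is clear, and $\psi\in\mathcal G$. By Theorems 2.5 and 2.7 it suffices to show that $E\psi(Z_b)\ge0$.

With $c=1/(e-1)$, this expectation equals $\Delta(1-K)$, where
$$\Delta(k)=E(Z_b-1+k)^+-(1+c)k\,Q(Z_b>1)-E(Z_b-1-ck)^+,\qquad k\ge0 .$$
For $k\ge k_0=(b-1)/c$ the last term vanishes. The first term is at least $k$, and
$$Q(Z_b>1)=1-b^{-\gamma}\le1-1/e=1/(1+c).$$
So $\Delta\ge0$ on $[k_0,\infty)$.

Next, $\Delta(0)=\Delta'(0)=0$, and $\Delta'$ is absolutely continuous with
$$\Delta''(k)=q_b(1-k)-c^2q_b(1+ck).$$
Consider $0<k<k_0$. If $\gamma\ge1$, then $\Delta''$ is non-increasing. If $\gamma<1$, it is positive for $k<1$ and negative for $k>1$. In both cases $\Delta$ is convex and non-negative on an initial part of $[0,k_0]$ and concave on the rest. As $\Delta(k_0)\ge0$, it is non-negative throughout. □

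Take the contract of [16], with $S_0=K=2750$, $D=3300$ and $T=1$, but let $r=\delta=0$. The hedge (4.1) buys the call struck at $2750$. It sells about $870$ digitals at $3300$ and one call struck at about $3620$.

To obtain prices in closed form, suppose that today's smile is flat at $20\%$. Then $S_T\in\mathcal L$, and the validity of the hedge does not depend on today's smile in any case. The Brown–Hobson–Rogers bound is attained at $c=0$, because $E\chi_c(S_T)$ is convex in $c$ and has positive derivative at zero when $S_0\le K$. The Black–Scholes formula gives the following costs.

**Table 4.1.** *Cost in percent of $S_0$.*

| Hedge | Smiles covered at the hit | Digitals sold | Cost |
|---|---|---|---|
| Carr–Ellis–Gupta [4] | symmetric | 1100 | 1.10% |
| Hedge (4.1) | log-concave returns, including all of $P_F$ | 870 | 2.15% |
| Brown–Hobson–Rogers [3] | all | 550 | 2.70% |

Three instruments thus remove about a third of the gap between the model-free bound and the Black–Scholes value of the barrier option, without bounds on any individual Heston parameter. The optimal payoff $f$ costs no more than (4.1), by Theorem 2.7 applied to $\psi-f$.

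## 5. Conclusions

Robust static hedging in Heston's model does not turn into model-free hedging when the parameter box is removed. Feller's condition forces log-concave returns, and this suffices for one hedge to be valid on the whole cone. For the single-maturity portfolios of Assumption 2.2, with mean reversion of either sign, the problem is solved exactly. Its worst cases are power laws, its optimal payoff is (3.1) for every initial model in the cone, and its entire advantage over model-free hedging is due to Feller's condition.

We have not determined how much calls of shorter maturity can save on the whole cone, nor the exact price of the up-and-out call when only positive mean reversion is admitted. Lemma 2.6 also suggests that the laws of $Z_{A,b}$ are the worst cases under the constraint $2a/\xi^2\ge A$ for every $A>0$. Our proof establishes this only for $A=1$.
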